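# THE LIMIT OF DISTRIBUTED DUAL AVERAGING WITH COUPLED CONSTRAINTS NEED NOT EXIST

Claude

*Autonomous unpublished manuscript*

The distributed dual averaging algorithm of Tu and Liang drives a merit function to zero at the rate $O(1/\sqrt k)$, and its answer is the limit of a running average. This paper asks whether that limit exists, and shows that it need not. For any compact range of the stepsize constant $\gamma>0$, we give one convex problem with a rational piecewise-linear objective whose averaged primal output oscillates forever, for every $\gamma$ in the range and on every connected graph. With a semialgebraic objective, coordinates of the output can follow any bounded $C^3$ curve with three bounded derivatives, in logarithmic time and up to a translation and a factor $\gamma^2$. In these examples the agents are identical, they select the same subgradients, and the multiplier ball is large. Among stepsizes with concave reciprocals, $\alpha_k\downarrow0$ and $k\alpha_k\to\infty$, the output converges on all problems with bounded truncation sets if and only if $k\alpha_k^2\to0$. No such stepsize guarantees both a limit and an $O(1/\sqrt k)$ constraint violation.

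*Keywords:* distributed optimization, coupled constraints, dual averaging, ergodic convergence, variational inequality

*Classification:* 90C33, 90C25, 68W15

## 1. INTRODUCTION

Agents that share resources over a network must eventually settle on one allocation. Nonsmooth allocation problems often have many optimal solutions, so a small optimality gap does not by itself mean that the agents have settled.

Dual averaging was introduced by Nesterov [9] and adapted to networks in [4]. Tu and Liang [14] apply it to coupled constraints, which they decouple with the graph Laplacian to obtain a monotone variational inequality. Their Theorem 4.5 bounds a merit function at the running average and then identifies *the limit* of that average as a solution. The bound places every cluster point in the solution set. It does not show that there is only one cluster point.

The classical convergence theorems do not cover this case. The ergodic theorems of Bruck [2] and Passty [11] use square-summable steps, as does the result of Orabona and Pál [10] for a rescaled form of dual averaging. Iterative regularization [1] needs steps that are negligible compared with the regularization weight. In dual averaging that weight is $1/\alpha_k-1/\alpha_{k-1}$, which has the same order as $\alpha_k$ when $\alpha_k\asymp1/\sqrt k$.

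The closest negative results that we know concern last iterates: cycling in zero-sum games [7], subgradient sequences of nonconvex functions [12], and random mini-batch steps on a convex function [6]. Averaging is the usual remedy for such oscillations. We know of no earlier convex program on which the averaged output of deterministic dual averaging has no limit.

This paper makes three contributions. In the counterexamples, all agents select the same subgradients and the multiplier ball is sufficiently large.

- We construct a rational piecewise-linear problem, with twelve variables per agent, on which the primal output has no limit. One problem serves all connected graphs and all $\gamma$ in a prescribed compact range (Theorem 4.6).
- We show that semialgebraic problems realize every bounded curve with three bounded continuous derivatives, up to translation and the factor $\gamma^2$. Every nonempty compact connected set is therefore a cluster set, up to translation and embedding (Theorem 4.7, Corollary 4.8).
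- For the admissible stepsizes of Section 2.3 and bounded truncation sets, we prove that $k\alpha_k^2\to0$ is necessary and sufficient for convergence on all problems (Theorem 4.10).

The construction uses the chattering of the iterates at a kink. After rescaling, this chattering runs a short program that feeds energy into a primal-dual oscillation. Another primal variable records the amplitude, which survives averaging. Computing with gradient steps appears in [3, 15], storing a sequence in the digits of one coordinate in [8], and building functions on which a method cycles in [5]. Here the program must run inside one fixed convex function, from the prescribed starting point, for many stepsizes at once.

Section 2 collects preliminaries and Section 3 states the question. Section 4 proves the results, Section 5 works out the cost of convergence on an example, and Section 6 concludes.

## 2. MATHEMATICAL PRELIMINARIES

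### 2.1. Notations

Norms are Euclidean, $P_C$ is the projection onto $C$, and $a_+=\max\{a,0\}$. We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit. For functions on $[0,\infty)$, $(G*u)(s)=\int_0^sG(s-s')u(s')\,ds'$.

### 2.2. Convex functions and variational inequalities

A finite convex, positively homogeneous function $f$ is called *sublinear*. It satisfies $\partial f(ax)=\partial f(x)$ for $a>0$.

Suppose that finite convex functions $H_n$ converge pointwise to a finite function $H$ that is $C^1$ on an open set. Then all subgradients of $H_n$ converge to $\nabla H$, uniformly on compact subsets of that set. This follows from [13, Theorem 24.5].

A *weak solution* for a monotone mapping $F$ on a convex set $C$ is a point $\eta^*\in C$ such that $\langle g,\eta-\eta^*\rangle\ge0$ for all $\eta\in C$ and $g\in F(\eta)$. The weak solutions form a closed convex set.

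### 2.3. Stepsizes

A positive sequence $(\alpha_k)_{k\ge0}$ is *admissible* if $1/\alpha_k$ is nondecreasing and concave in $k$, $\alpha_k\to0$, and $k\alpha_k\to\infty$. Concavity makes $k\alpha_k$ nondecreasing. The *standard stepsize*, used in [9, 14], is

$$\alpha_k=\gamma\hat\alpha_k,\qquad \hat\alpha_0=1,\qquad 1/\hat\alpha_{k+1}=1/\hat\alpha_k+\hat\alpha_k. \tag{1}$$

It is admissible, and $\hat\alpha_k\sim(2k)^{-1/2}$.

## 3. PROBLEM FORMULATION

The $N$ agents of a graph with Laplacian $L$ solve

$$\min_{x_i\in\Omega_i}\ \sum_if_i(x_i)\quad\text{s.t.}\quad\sum_ig_i(x_i)\le0,\quad\sum_ih_i(x_i)=0. \tag{2}$$

**Assumption 3.1.** The sets $\Omega_i$ are compact and convex. The functions $f_i,g_i$ are finite and convex, and $h_i$ is affine. Some point in the relative interior of $\Omega=\prod_i\Omega_i$ satisfies the equalities, and satisfies the inequalities strictly. The graph is undirected and connected.

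Put $\theta_i=(g_i,h_i)$ and $\eta=(\boldsymbol x,\boldsymbol\lambda,\boldsymbol w)$. The monotone mapping of [14] is

$$F(\eta)=\Big(\big(\partial f_i(x_i)+\partial\theta_i(x_i)^\top\lambda_i\big)_i,\ \ -\big(\theta_i(x_i)\big)_i-(L\otimes I)\boldsymbol w,\ \ (L\otimes I)\boldsymbol\lambda\Big).$$

Let $\mathcal C=\Omega\times\hat\Theta^N\times W^N$. Here $W$ is a closed ball about the origin, and $\hat\Theta$ consists of the multipliers of norm at most $r$ whose inequality components are nonnegative. The algorithm is

$$\eta[k]=P_{\mathcal C}\Big(-\alpha_{k-1}\sum_{j=1}^{k-1}F_j\Big),\qquad F_k\in F(\eta[k]),\qquad\bar\eta[K]=\frac1K\sum_{k=1}^K\eta[k]. \tag{3}$$

Agent $i$ outputs $\bar x_i[K]$. The formula for $r$ in [14] has a zero denominator when equality constraints are present, so we treat $r$ as a parameter. Our counterexamples hold for all sufficiently large $r$, including $r=\infty$, and for every $W$.

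The question is whether $\lim_K\bar x_i[K]$ exists.

An instance is *symmetric* if all agents have the same data and there are no inequality constraints. (Adding $g_i\equiv-1$ changes nothing.) A run is *symmetric* if all agents select the same subgradients. In such a run the agents have equal states and $\boldsymbol w[k]=0$, by induction. It therefore suffices to follow one agent, whatever the graph.

## 4. MAIN RESULTS

We first rescale the algorithm and program it. We then analyze the resulting oscillation and deduce the three theorems.

### 4.1. Transformation to a programmable system

Given a sublinear $f_0$ on $\mathbb R^n$, a surjective matrix $B$ and $\sigma>0$, put $\tau_k=\sigma\alpha_{k-1}$ and consider

$$X_{k+1}\in X_k-\partial f_0(X_k)-\tau_kB^\top\Lambda_k,\qquad\Lambda_{k+1}=\Lambda_k+\tau_kBX_k,\qquad k\ge2. \tag{4}$$

**Lemma 4.1.** Fix $(X_2,\Lambda_2)$ and $\rho,\underline\alpha>0$. There is a symmetric instance satisfying Assumption 3.1, with decisions $(x,q)$ in a box of $\mathbb R^{n+1}$, that has the following property. For $r\ge\rho$ and any admissible stepsize with $\alpha_1\ge\underline\alpha$, its symmetric runs correspond to the solutions of (4) through

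$$q[k]=1,\qquad(x[k],\lambda[k])=\alpha_{k-1}(X_k,\Lambda_k),\qquad k\ge2,$$

as long as the last vector has norm at most $\rho$. The instance is semialgebraic, or rational and piecewise linear, if the given data are.

*Proof.* On $[-\rho,\rho]^n\times[-1,1]$ take

$$f(x,q)=\max\{f_0(x),\ 1-\langle X_2,x\rangle-Mq\}-Mq,\qquad h(x,q)=\sigma Bx+(1-q)\Lambda_2,$$

where $M$ is a large integer. Since $B$ is onto, $h$ vanishes at an interior point with $q$ close to $1$.

At the origin only the second term of the maximum is active. The first step therefore produces the scaled state $(X_2,\Lambda_2)$. The $q$-component of $F_k$ is at most $-M+\rho\|\Lambda_2\|\le-1/\underline\alpha$. Since $k\alpha_k\ge\underline\alpha$, the projection gives $q[k+1]=1$.

For large $M$, the second term is inactive on the whole face $q=1$. Also $\partial f_0(\alpha_{k-1}X_k)=\partial f_0(X_k)$, and the other projections are inactive. Hence (3) becomes (4). □

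The next lemma merges three convex functions into one sublinear function. Indices $j$ are taken modulo 3.

**Lemma 4.2.** Let $\phi_1,\phi_2,\phi_3:\mathbb R^l\to\mathbb R$ be convex. There are a sublinear $H$ on $\mathbb R^3\times\mathbb R^l$ and nonempty compact sets $\mathcal T_j\subset\mathbb R^3$ such that, for $t\in\mathcal T_j$ and $\|z\|\le10$:

1) every $(g_t,g_z)\in\partial H(t,z)$ satisfies $t-g_t\in\mathcal T_{j+1}$;

2) the vectors $g_z$ that occur form the set $\partial\phi_j(z)$.

If the $\phi_j$ are semialgebraic, so is $H$. If they are $C^1$ and $\delta'>0$, then $H$ can instead be a maximum of finitely many rational linear forms, with 2) replaced by $\|g_z-\nabla\phi_j(z)\|\le\delta'$.

*Proof.* Put $\Phi_j(s,z)=s^2/2+\phi_j(z)$. For $\|w\|\le20$ and $g\in\partial\Phi_j(w)$, both $g$ and $\Phi_j(w)-\langle g,w\rangle$ are bounded. For a large integer $Q$, let $H$ be the maximum, over $j$ and these pairs $(w,g)$, of the linear forms

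$$Q(t_j-t_{j+1})+\langle g,(t_{j-1},z)\rangle+\frac{t_j}Q\big(\Phi_j(w)-\langle g,w\rangle\big).$$

Consider the open set where $|t_j-Q|<\frac12$, $|t_{j+1}|<\frac12$, $|t_{j-1}|<2$ and $\|z\|<11$. There the forms of index $j$ are at least $Q^2$ minus a constant multiple of $Q$, and all others are at most a constant multiple of $Q$. So for large $Q$, on this set,

$$H(t,z)=Q(t_j-t_{j+1})+\frac{t_j}Q\Phi_j(w),\qquad w=\frac Q{t_j}(t_{j-1},z).$$

The subgradients of $H$ correspond to the elements $g$ of $\partial\Phi_j(w)$. Thus $g_z$ ranges over $\partial\phi_j(Qz/t_j)$, and $t^+=t-g_t$ satisfies

$$t^+_{j+1}=t_{j+1}+Q,\qquad t^+_{j-1}=t_{j-1}(1-Q/t_j),\qquad|t_j^+|\le|t_j-Q|+\tfrac12. \tag{5}$$

Both claims follow with $\mathcal T_j=\{t_j=Q,\ t_{j+1}=0,\ |t_{j-1}|\le1\}$. Semialgebraicity follows from the Tarski–Seidenberg theorem.

In the $C^1$ case take $\mathcal T_j=\{|t_j-Q|\le2\varrho,\ |t_{j+1}|\le\varrho,\ |t_{j-1}|\le1\}$. Choose $\varrho\le\frac15$ so small that $\nabla\phi_j(Qz/t_j)$ is within $\delta'/2$ of $\nabla\phi_j(z)$. For $Q\ge5$, (5) shows that 1) survives an error $\varrho/2$ in $g_t$. Now approximate the compact set of forms by finite sets of rational forms and apply Section 2.2. □

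Suppose that $H(t,z)$ is a summand of $f_0$ and that the clock $t$ starts in $\mathcal T_1$. In (4), the variable $z$ then takes unit steps on $\phi_1,\phi_2,\phi_3$ in turn. We call steps $k,k+1,k+2$ with $k\equiv2\pmod3$ a *cycle*.

Only one block $p$ of $z$, the *port*, will enter $B$, with the identity as its coefficient. Writing $p_k$ for its scaled value, we have

$$p_{k+1}=a_k-\iota_k,\qquad\iota_k=\tau_k\Lambda_k.$$

The *push* $a_k$ is the value of the port after the subgradient step, and $\iota_k$ is the *input*. For a cycle starting at $k$, put $A_k=a_k+a_{k+1}+a_{k+2}$.

**Lemma 4.3.** In each case below there are a function $H$ and an initial state with $p_2=0$ such that, as long as all inputs have norm at most $\frac12$, the state $(t,z)$ stays in a fixed bounded set and the stated property holds.

1) Given digits $\chi_k=\pm1$, one for each cycle, $H$ is semialgebraic on $\mathbb R^6$ and the port is scalar. All pushes satisfy $|a_k|\le2$, and $A_k=\chi_k\operatorname{sgn}\iota_k$ in every cycle with $\iota_k\ne0$.

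2) Given $\delta\in(0,1)$ and a smooth, compactly supported $m:\mathbb R^3\to\mathbb R^3$ with $\|m\|\le\frac32$, $H$ is rational and piecewise linear on $\mathbb R^9$, and the port lies in $\mathbb R^3$. In every cycle, $a_k$, $a_{k+1}$ and $a_{k+2}-m(\iota_k)$ have norm at most $\delta/3$.

*Proof.* 1) Let $z=(p,b,c)$ and

$$\phi_1=\tfrac12p^2+\tfrac12b^2+2c^2,\qquad\phi_2=\tfrac12p^2+|p|+|c-b|-b,\qquad\phi_3=\tfrac12p^2+2(|p|-b)_+.$$

We show that at the start of each cycle $c=\sum_{l\ge0}\chi_{k+3l}(-3)^{-l-1}$, provided that this holds initially. Start with $p=b=0$.

The first step gives $a_k=0$, $p=-\iota_k$ and $b=0$, and it multiplies $c$ by $-3$. Now $|c-\chi_k|\le\frac12$. The second step subtracts $\chi_k$ from $c$, which restores the formula for $c$. It also sets $b=1+\chi_k$ and gives $a_{k+1}=\operatorname{sgn}\iota_k$, or any value in $[-1,1]$ if $\iota_k=0$. Now $|p|\le\frac32$.

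If $\chi_k=1$, then $b=2$ and $a_{k+2}=0$. If $\chi_k=-1$, then $b=0$ and $|a_{k+2}|\le2$, with $a_{k+2}=-2\operatorname{sgn}\iota_k$ when $\iota_k\ne0$. In all cases $b$ ends in $[0,2]$, and $\|z\|\le10$ throughout.

2) Let $z=(p,b)\in\mathbb R^3\times\mathbb R^3$ start at zero, and take

$$\phi_1=\tfrac12\|z\|^2,\qquad\phi_2=\tfrac12\|p\|^2+\sum_{l=1}^3\varrho\sin(b_l/\varrho)\,m_l(-p)+\tfrac C2\|b\|^2,\qquad\phi_3=\tfrac12\|p+b\|^2.$$

For small $\varrho$, the $pp$-block of $\nabla^2\phi_2$ is at least $I/2$. The mixed block is bounded, so $\phi_2$ is convex once $C$ is large.

With exact steps, the first step sends any state to $(-\iota_k,0)$. The second gives $(-\iota_{k+1},-m(\iota_k))$, and the third has push $m(\iota_k)$. The gradients are Lipschitz on $\|z\|\le10$, and each first step erases earlier errors. It remains to take $\delta'$ small in Lemma 4.2. □

### 4.2. A pumped oscillator and its amplitude

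Take $x=(v,y,t,z)$ and

$$f_0(x)=(y-v)_++H(t,z),\qquad Bx=y+p.$$

Let $V_k,Y_k$ be the scaled values of $v,y$, and put $Z_k=Y_k+\mathrm i\Lambda_k$. System (4) gives

$$Z_{k+1}=(1+\mathrm i\tau_k)Z_k-\mu_k+\mathrm i\tau_kp_k,\qquad V_{k+1}=V_k+\mu_k,\qquad p_{k+1}=a_k-\iota_k. \tag{6}$$

Here $\mu_k\in[0,1]$ equals $1$ if $Y_k>V_k$ and $0$ if $Y_k<V_k$.

Fix a sufficiently small rational $\varepsilon\le10^{-4}$. From here to the end of Section 4.3, constants in $O(\cdot)$ are absolute and independent of $\varepsilon$. Assume

$$\tau_2\le\varepsilon^2/4,\qquad Z_2=V_2=2/\varepsilon,\qquad p_2=0,$$

together with the following pumping law, for some $\delta\ge0$.

**(P)** As long as $|\iota_j|\le2\varepsilon$ for all inputs so far, the pushes satisfy $|a_k|\le2$, and $|A_k-\chi_k\operatorname{sgn}\iota_k|\le\delta$ in every cycle with $|\iota_k|>\delta$. Here $\chi_k\in[-1,1]$. There are levels $u_k\in[-1,1]$ such that every sum of $\chi_k-u_k$ over consecutive cycles has modulus at most $2$.

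Let $k_0=2$, and let $k_{n+1}$ be the first cycle start with $\sum_{k_n\le k<k_{n+1}}\tau_k\ge2\pi$. This sum is at most $2\pi+3\tau_{k_n}\le7$. These steps form *round* $n$. Put

$$R_n=|Z_{k_n}|,\qquad D_n=R_n-V_{k_n},\qquad S_n=R_n+V_{k_n},\qquad I_n=V_{k_{n+1}}-V_{k_n}.$$

Round $n$ is *regular* if $R_n\ge1/\varepsilon$ and $\tau_{k_n}R_n\le\varepsilon$.

**Lemma 4.4.** Suppose that rounds $0,\dots,n$ are regular.

1) For $k_n\le k\le k_{n+1}$, we have $|Z_k|\le R_n+28$ and $\tau_k|Z_k|\le2\varepsilon$. Moreover,

$$V_{k_{n+1}}\le\max\{V_{k_n},R_n+29\},\qquad I_n\le115,\qquad D_{n+1}\le86,\qquad R_{n+1}\ge R_n-143.$$

If $I_n>0$, then $D_{n+1}\ge-286$.

2) For a weighted mean $u^{(n)}$ of the levels in round $n$,

$$S_{n+1}-S_n=\tfrac43u^{(n)}+O(\Delta_n),\qquad\Delta_n=\frac1{R_n}+R_n(\tau_{k_n}-\tau_{k_{n+1}})+\frac\delta{\tau_{k_{n+1}}R_n}. \tag{7}$$

*Proof.* 1) We use induction on the steps. While $\tau_k|Z_k|\le2\varepsilon$, we have $|\iota_k|\le1$ and $|p_{k+1}|\le3$. If $\mu_k>0$, then $Y_k\ge V_k\ge2/\varepsilon$, so subtracting $\mu_k$ in (6) does not increase the modulus. Hence $|Z_{k+1}|\le|Z_k|+4\tau_k$. This gives the first two bounds and closes the induction.

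The difference $Y_k-V_k$ changes by $-\iota_k-2\mu_k$, so it never exceeds $1$. When $\mu_k>0$ we have $V_k\le Y_k\le R_n+28$, which gives the bound on $V_{k_{n+1}}$.

Put $\vartheta_k=\arg Z_{k_n}+\sum_{k_n\le j<k}\tau_j$ and $E_k=Z_{k+1}-e^{\mathrm i\tau_k}Z_k$. Then $|E_k|\le\mu_k+4\tau_k$, and

$$Z_ke^{-\mathrm i\vartheta_k}=R_n+\sum_{k_n\le j<k}e^{-\mathrm i\vartheta_{j+1}}E_j,\qquad|Z_k-R_ne^{\mathrm i\vartheta_k}|\le I_n+28. \tag{8}$$

Some $\vartheta_k$ is within $\tau_{k_n}$ of $2\pi\mathbb Z$. At that step,

$$R_n-I_n-29\le Y_k\le V_{k_n}+I_n+1.$$

Thus $2I_n\ge D_n-30$, and $D_{n+1}\le D_n+28-I_n\le D_n/2+43$. Since $D_0=0$, all of $D_0,\dots,D_{n+1}$ are at most $86$.

It follows that $I_n\le115$, and (8) gives $R_{n+1}\ge R_n-143$. Finally, $I_n>0$ implies $D_n\ge-28$, so $D_{n+1}\ge-28-143-115$.

2) All sums below run over round $n$. Note that $\tau_{k_n}\le1/R_n$, $\sum|E_k|=O(1)$ and $Z_k=R_ne^{\mathrm i\vartheta_k}+O(1)$. Also,

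$$E_k=\tfrac12\tau_k^2Z_k-\mu_k+\mathrm i\tau_kp_k+O(\tau_k^2).$$

Taking the modulus in (8) yields

$$R_{n+1}-R_n=\sum\Big(\tfrac12\tau_k^2R_n-\mu_k\cos\vartheta_k+\tau_kp_k\sin\vartheta_k\Big)+O(1/R_n).$$

If $\mu_k>0$, then $Y_k\ge V_{k_n}\ge R_n-86$, so $\cos\vartheta_k=1+O(1/R_n)$. The middle term therefore sums to $-I_n+O(1/R_n)$.

The sequences $\tau_k\sin\vartheta_k$ and $\tau_k|\sin\vartheta_k|$ have size and total variation $O(\tau_{k_n})$. By summation by parts, we may replace $p_k$ by $p_{k+1}=a_k-\tau_kR_n\sin\vartheta_k+O(\tau_k)$. We may also group the pushes by cycles. With $\sum'$ denoting the sum over cycle starts, we obtain

$$S_{n+1}-S_n={\sum}'\tau_kA_k\sin\vartheta_k+\tfrac12R_n\sum\tau_k^2\cos2\vartheta_k+O(1/R_n).$$

The Riemann sum $\sum\tau_k\cos2\vartheta_k$ is $O(\tau_{k_n})$. Replacing one factor $\tau_k$ by $\tau_{k_n}$ shows that the second term is $O(\Delta_n)$.

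Suppose that $R_n|\sin\vartheta_k|>143+\delta/\tau_{k_{n+1}}$. Then (8) gives $|\iota_k|>\delta$ and $\operatorname{sgn}\iota_k=\operatorname{sgn}\sin\vartheta_k$. The remaining cycles contribute $O(\Delta_n)$. By (P) and one more summation by parts, the first term equals

$${\sum}'\tau_ku_k|\sin\vartheta_k|+O(\Delta_n).$$

Finally, $\sum'\tau_k|\sin\vartheta_k|=\frac13\int_0^{2\pi}|\sin\vartheta|\,d\vartheta+O(\tau_{k_n})=\frac43+O(\tau_{k_n})$. □

If $\delta\le\varepsilon\tau_{k_{n+1}}R_n$, then $\Delta_n\le3\varepsilon$. We take $\varepsilon$ so small that the error in (7) is then at most $\frac16$.

**Lemma 4.5.** Use the standard stepsize and put $\zeta=\sigma\gamma$. Suppose that $\zeta\le\varepsilon^2/2$, $\delta\le\varepsilon\zeta^2/28$ and $u_k\in[\frac12,1]$. Then all rounds are regular, and $\tau_k(|Z_k|+V_k)=O(1)$.

If also $u_k=u(\ln k)$ for a Lipschitz function $u:[0,\infty)\to[\frac12,1]$, then the running averages of $y[k]=\alpha_{k-1}Y_k$ and $v[k]=\alpha_{k-1}V_k$ satisfy $\bar y[K]\to0$ and

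$$\bar v[K]=\frac{\sigma\gamma^2}{3\pi}\Big((G*u)(\ln K)+O(\delta/\zeta^2)\Big)+o(1),\qquad G(s)=e^{-s/2}-e^{-s}. \tag{9}$$

*Proof.* Put $T_k=\sum_{j=2}^{k-1}\tau_j$. By (1),

$$\tau_k=\frac{\zeta^2}{T_k+2\zeta},\qquad T_k\sim\zeta\sqrt{2k},\qquad2\pi n\le T_{k_n}\le7n. \tag{10}$$

We prove by induction that $S_n\ge4/\varepsilon+n/2$, $D_n\ge-286$ and $R_n\le2/\varepsilon+28n$. These bounds and (10) imply

$$R_n\ge1/\varepsilon+n/4,\qquad\tau_{k_n}R_n\le\varepsilon/2+5\zeta^2\le\varepsilon,\qquad\tau_{k_{n+1}}R_n\ge\zeta^2/28.$$

So round $n$ is regular, and (7) gives $S_{n+1}-S_n\ge\frac12$. If $I_n=0$, then $D_n$ increases. Otherwise $D_{n+1}\ge-286$ by Lemma 4.4, which also gives $R_{n+1}\le R_n+28$. This closes the induction and proves the first claim.

Now $\Delta_n=O(\delta/\zeta^2)+o(1)$ and $V_{k_n}=S_n/2+O(1)$. Moreover, $T_{k_{n+1}}-T_{k_n}\to2\pi$ and $\ln(k_{n+1}/k_n)\to0$. Hence $V$ grows by $u/(3\pi)+O(\delta/\zeta^2)+o(1)$ per unit of $T$, measured over rounds. Summing (7) and substituting $T=\zeta\sqrt2\,e^{s/2}$ gives

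$$\frac{V_k}{T_k}=\frac1{3\pi}\int_0^{\ln k}\tfrac12e^{-(\ln k-s)/2}u(s)\,ds+O(\delta/\zeta^2)+o(1).$$

By (10), $v[k]=\sigma\gamma^2V_k/T_k+o(1)$. In the variable $\ln K$, taking the running average is convolution with $e^{-s}$, up to $o(1)$. Since $\frac12e^{-s/2}*e^{-s}=G$, we obtain (9).

Finally, $\sigma\sum_{k=2}^K(y[k]+\alpha_{k-1}p_k)=\Lambda_{K+1}=o(K)$, and $\alpha_{k-1}p_k\to0$. Thus $\bar y[K]\to0$. □

The Laplace transform of $G$ is

$$\int_0^\infty G(s)e^{-ws}\,ds=\frac1{(2w+1)(w+1)}. \tag{11}$$

### 4.3. Nonexistence of the limit

**Theorem 4.6.** For every $\Gamma\ge1$ there is a symmetric instance of (2) satisfying Assumption 3.1, with twelve variables per agent, three coupled equalities, box constraints and rational piecewise-linear data, that has the following property. For all large $r$, every connected graph, every $\gamma\in[1/\Gamma,\Gamma]$ and every symmetric run with the standard stepsize, the first coordinate $\bar v[K]$ of each agent's output satisfies

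$$\limsup_{K\to\infty}\bar v[K]\ \ge\ \tfrac32\liminf_{K\to\infty}\bar v[K]\ >\ 0.$$

*Proof.* Enlarge $\Gamma$ to an integer. Put $\sigma=\varepsilon^2/(2\Gamma)$ and $\delta=\varepsilon(\sigma/\Gamma)^2/28$.

Use Lemma 4.3(2) with the port $(p,p')\in\mathbb R\times\mathbb C$ and with $Bx=(y+p,\,p')$. Write the scaled multiplier as $(\Lambda_k,\Xi_k)$ and the input as $(\iota_k,\nu_k)=\tau_k(\Lambda_k,\Xi_k)$. Start from $\Xi_2=2$, with the other initial values as in Section 4.2.

Choose $m=(m_1,m_2)$, with values in $\mathbb R\times\mathbb C$, so that for $|\iota|\le\frac12$ and $\delta\le|\nu|\le\frac12$,

$$m_2(\iota,\nu)=\frac{1+\mathrm i}2\,\frac\nu{|\nu|},\qquad m_1(\iota,\nu)=\Big(\frac34+\frac14\cos\arg\nu\Big)\operatorname{sgn}\iota\quad\text{if }|\iota|\ge\delta.$$

As long as $|\iota_k|\le2\varepsilon$, we claim that

$$1+T_k/7\le|\Xi_k|\le3+T_k/5. \tag{12}$$

By (10), these bounds give $\delta\le\zeta^2/7\le|\nu_k|\le\varepsilon$, so Lemma 4.3 applies. Let $\mathbb 1_k$ be the indicator of the cycle starts $k>2$. Since $\Xi$ changes by $O(\tau_2)$ during a cycle,

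$$\Xi_{k+1}=\Xi_k+\tau_k\Big(\mathbb 1_k\,\frac{1+\mathrm i}2\,\frac{\Xi_k}{|\Xi_k|}+O(\varepsilon)\Big). \tag{13}$$

Therefore $|\Xi_k|=2+(\frac16+O(\varepsilon))T_k+O(\tau_2)$, which proves (12) by induction.

Thus (P) holds with $\chi_k=u_k=\frac34+\frac14\cos\arg\Xi_k$. By Lemma 4.5, all rounds are regular, so $|\iota_k|\le2\varepsilon$ for every $k$. The vectors $\alpha_{k-1}(X_k,\Lambda_k,\Xi_k)$ are bounded uniformly in $\gamma$ and in the run. Lemma 4.1 therefore provides the instance.

Let $\omega(s)$ interpolate linearly the successive arguments of $\Xi_k$, placed at $s=\ln k$. For large $k$ we have $\tau_k/|\Xi_k|=(3+O(\varepsilon))/k$. By (13), $\omega$ is Lipschitz, and for each fixed $s'\ge0$,

$$\omega(s)-\omega(s-s')=\big(\tfrac12+O(\varepsilon)\big)s'+o(1)\qquad(s\to\infty).$$

In particular, $\omega(s)\to\infty$. Apply (9) with $u=\frac34+\frac14\cos\omega$, and (11) with $w=0$ and $w=\mathrm i/2$:

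$$\bar v[K]=\frac{\sigma\gamma^2}{12\pi}\Big(3+\operatorname{Re}\frac{e^{\mathrm i\omega(\ln K)}}{(1+\mathrm i)(1+\mathrm i/2)}+O(\varepsilon)\Big)+o(1).$$

The fraction has modulus $\sqrt{2/5}$, and $(3+\sqrt{2/5})/(3-\sqrt{2/5})>1.53$. The claim follows for small $\varepsilon$. □

**Theorem 4.7.** Let $\Gamma\ge1$, and let $\xi:[0,\infty)\to\mathbb R^d$ be a $C^3$ curve that is bounded together with its first three derivatives. There are $c>0$ and a symmetric semialgebraic instance of (2) satisfying Assumption 3.1, with $8d+1$ variables per agent and $d$ coupled equalities, that has the following property. For all large $r$, every connected graph, every $\gamma\in[1/\Gamma,\Gamma]$ and every symmetric run with the standard stepsize,

$$\bar x_i[K]=\Big(\gamma^2\big(c\mathbf 1_d+\xi(\ln K)\big),\ 0,\dots,0,\ 1\Big)+o(1),\qquad i=1,\dots,N.$$

*Proof.* Put $\sigma=\varepsilon^2/(2\Gamma)$. Choose $c$ with $|\xi_l+3\xi_l'+2\xi_l''|\le c/3$ for every coordinate $l$. For a given $l$, the function

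$$u=\frac3{4c}\big(c+\xi_l+3\xi_l'+2\xi_l''\big)$$

is Lipschitz and takes values in $[\frac12,1]$. Choose digits $\chi_k=\pm1$ successively so that the partial sums of $\chi_k-u(\ln k)$ stay in $[-1,1]$. By Lemma 4.3(1), (P) holds with $\delta=0$.

By (11), $G$ is the impulse response of the stable operator $2\frac{d^2}{ds^2}+3\frac d{ds}+1$. Hence $G*u=\frac3{4c}(c+\xi_l)+o(1)$, and (9) gives

$$\bar v[K]=\frac{\sigma\gamma^2}{4\pi c}\big(c+\xi_l(\ln K)\big)+o(1).$$

The averages of the other seven variables tend to zero.

Take the direct sum of these $d$ systems. Multiplying $f_0$ and the initial state by $4\pi c/\sigma$ multiplies every solution of (4) by the same factor. The rescaled iterates are uniformly bounded by Lemmas 4.3 and 4.5. Apply Lemma 4.1 and list the variables $v$ first. □

**Corollary 4.8.** Under Assumption 3.1, the cluster set of $\bar x_i[K]$ is nonempty, compact and connected. Conversely, fix $\gamma>0$ and a nonempty compact connected set $C\subset\mathbb R^d$. Then a translate of $C\times\{0\}$ is the cluster set of $\bar x_i[K]$ for an instance as in Theorem 4.7.

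*Proof.* The averages are bounded and their increments tend to zero, which gives the first claim.

For the converse, note that for each $j$, any point of $C$ starts a finite $1/j$-dense chain in $C$ with steps shorter than $1/j$. Concatenate such chains for $j=1,2,\dots$. Join consecutive points in unit time by one fixed smooth transition that is flat at both ends. The resulting curve has bounded derivatives and cluster set $C$. Divide it by $\gamma^2$ and apply Theorem 4.7. □

**Remark 4.9.** These results do not contradict the merit-function bound of [14]. What fails is the existence of the limit. In Theorem 4.7 the digits are stored in $d$ real coefficients of the objective. Theorem 4.6 shows that nonconvergence does not depend on such exact coding. Since one instance serves a whole range of $\gamma$, drawing $\gamma$ at random from that range does not help.

### 4.4. Stepsizes that guarantee a limit

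**Theorem 4.10.** Let $(\alpha_k)$ be admissible, and put $\ell=\limsup_kk\alpha_k^2$.

1) Suppose that Assumption 3.1 holds and that $\mathcal C$ is bounded. Let $\kappa$ bound $\|F\|$ on $\mathcal C$. There is a weak solution $\eta^\circ$ of least norm for $F$ on $\mathcal C$, and if $\ell<\infty$, every run satisfies

$$\limsup_{k\to\infty}\|\eta[k]-\eta^\circ\|^2\le2\kappa^2\ell.$$

2) If $\ell>0$, there is a symmetric semialgebraic instance satisfying Assumption 3.1, with nine variables per agent, that has a symmetric run in which $\bar x_i[K]$ has no limit. This holds for all large $r$ and every connected graph.

Consequently, the output converges for every instance with bounded $\mathcal C$ and every choice of subgradients if and only if $k\alpha_k^2\to0$.

*Proof.* 1) We follow Nesterov's estimate [9] and retain the growth of the regularizer. Put $\psi=\frac12\|\cdot\|^2$, $\beta_k=1/\alpha_k$ and $b_k=\beta_k-\beta_{k-1}$. The point $\eta[k+1]$ minimizes the $\beta_k$-strongly convex function $\sum_{j\le k}\langle F_j,\cdot\rangle+\beta_k\psi$ over $\mathcal C$. Let $M_k$ be the minimum value. Then $M_0\ge0$, and

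$$\begin{aligned}M_k-M_{k-1}&\ge\tfrac12\beta_{k-1}\|\eta[k+1]-\eta[k]\|^2+\langle F_k,\eta[k+1]\rangle+b_k\psi(\eta[k+1])\\&\ge\langle F_k,\eta[k]\rangle-\tfrac12\alpha_{k-1}\kappa^2+b_k\psi(\eta[k+1]).\end{aligned}$$

Sum over $k\le K$ and use strong convexity once more. For every $\eta\in\mathcal C$,

$$\sum_{k\le K}\langle F_k,\eta[k]-\eta\rangle+\frac{\beta_K}2\|\eta[K+1]-\eta\|^2\le\frac{\kappa^2}2\sum_{k\le K}\alpha_{k-1}+\beta_K\psi(\eta)-\sum_{k\le K}b_k\psi(\eta[k+1]). \tag{14}$$

The right side is at most $o(K)$. By monotonicity, every cluster point of $\bar\eta[K]$ is a weak solution, so $\eta^\circ$ exists.

Put $\pi_k=\langle\eta^\circ,\eta[k+1]-\eta^\circ\rangle$. Since $\langle\eta^\circ,\eta^*-\eta^\circ\rangle\ge0$ for every weak solution $\eta^*$, we have $\liminf_KK^{-1}\sum_{k\le K}\pi_k\ge0$. The weights $b_k$ are nonnegative and nonincreasing, with divergent sum. Summation by parts therefore gives $\sum_{k\le K}b_k\pi_k\ge-o(\beta_K)$.

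Take $\eta=\eta^\circ$ in (14). The first sum is nonnegative, and $\psi(\eta[k+1])\ge\psi(\eta^\circ)+\pi_k$. Hence

$$\|\eta[K+1]-\eta^\circ\|^2\le\kappa^2\alpha_K\sum_{k\le K}\alpha_{k-1}+o(1)\le2\kappa^2\ell+o(1).$$

2) Choose $\sigma$ with $\tau_2=\varepsilon^2/4$, and use (6) with Lemma 4.3(1). Break ties by taking $\mu_k=0$ when $Y_k=V_k$, and by taking the second push equal to $1$ when $\iota_k=0$. The pushes then do not depend on future digits, so we may choose the digits recursively. We keep them constant on each round, with $u_k=\chi_k$ and $\delta=0$.

In a regular round, (7) shows that $S_n$ rises by at least $1$ under the digit $+1$ and falls under the digit $-1$. For $k$ in round $n$,

$$7(n+1)\tau_{k_n}\ge(k-1)\tau_k^2=\sigma^2(k-1)\alpha_{k-1}^2.$$

Since $\ell>0$, we can fix $c\in(0,\varepsilon/2]$ with $\limsup_nn\tau_{k_n}>4c$. We alternate two kinds of stage, starting with a rest.

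*Rest.* Use the digit $-1$ if $R_n>3/(2\varepsilon)$, and $+1$ otherwise. Let $V^*\ge2/\varepsilon$ be the value of $V$ when the stage starts. A round with digit $-1$ lowers $R_n$. A round with digit $+1$ ends with $R_{n+1}\le3/(2\varepsilon)+28\le V^*$. By Lemma 4.4, $R_n\le V^*+86$ and $V_k\le V^*+115$ throughout the stage. Since $\tau_k\to0$, we can end the stage at a round start $k$ where both $\tau_kV_k$ and $\sigma\bar v[k]$ are below $c/20$.

*Pump.* Use the digit $+1$ until $\tau_{k_n}V_{k_n}\ge c$. While the stage lasts, $V_{k_n}\ge(S_n-86)/2$ is at least $n/2$ minus a constant. The stage therefore ends, by the choice of $c$.

All rounds are regular, by induction. For the upper bound, the rules above give $\tau_{k_n}V_{k_n}\le\varepsilon/2+230\tau_2$, so $\tau_{k_n}R_n\le\varepsilon/2+316\tau_2\le\varepsilon$. For the lower bound, a round with digit $-1$ ends with $R_{n+1}\ge3/(2\varepsilon)-143$. A round with digit $+1$ either raises $R_n$ or ends with $R_{n+1}\ge2/\varepsilon-286$.

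Suppose that a pump stage ends at step $k$. For $k\le j\le2k-1$, admissibility gives $\tau_j\ge\tau_k/2$, and $V_j\ge V_k$. All $v[j]$ are nonnegative, so $\sigma\bar v[2k-1]\ge c/4$. Thus

$$\liminf_K\sigma\bar v[K]\le c/20<c/4\le\limsup_K\sigma\bar v[K].$$

The rescaled iterates are bounded, and Lemma 4.1 gives the instance. □

**Remark 4.11.** Part 1) is in the spirit of iterative regularization [1]. It uses only monotonicity and boundedness on a compact convex set. For the standard stepsize it confines all cluster points to the ball of radius $\gamma\kappa$ about $\eta^\circ$.

## 5. EXAMPLE

One turn of the oscillation in Theorem 4.6 multiplies $K$ by about $e^{4\pi}$, so we give an exact calculation in place of a simulation. It shows the cost of the condition $k\alpha_k^2\to0$.

Take $f_i(x)=h_i(x)=x$, $\Omega_i=[-1,1]$ and $r=2$. Each agent runs dual averaging for the mapping $(x,\lambda)\mapsto(1+\lambda,-x)$, whose only solution is $(0,-1)$.

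If the stepsize is admissible and $k\alpha_k^2\to0$, then $\lambda[k]\to-1$ by Theorem 4.10. The projection of the multiplier is eventually inactive, so $\lambda[K+1]=K\alpha_K\bar x_i[K]$. Therefore

$$\sqrt K\,\Big|\sum_ih_i(\bar x_i[K])\Big|\sim\frac N{\sqrt K\,\alpha_K}\longrightarrow\infty.$$

Together with Theorem 4.10(2), this shows that no admissible stepsize guarantees both a convergent output and an $O(1/\sqrt K)$ constraint violation on all instances.

## 6. CONCLUSION

With its standard stepsize, distributed dual averaging can fail to settle on a solution, even for rational piecewise-linear data. For semialgebraic data its cluster set can be any nonempty compact connected set, up to translation and embedding. Among admissible stepsizes, a limit is guaranteed exactly when $k\alpha_k^2\to0$, and the $O(1/\sqrt k)$ rate is then lost. Our instances depend on the prescribed range of $\gamma$. We leave open whether one instance can defeat all $\gamma>0$, and how few variables a counterexample needs.
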